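# AN OPTIMAL KANTOROVICH THEOREM FOR SOLVABLE SINGULAR SYSTEMS WITH CONSTANT RANK DERIVATIVES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We determine when Newton's method with the Moore–Penrose inverse is guaranteed to find an exact zero of a singular system in Euclidean space. Suppose that the derivative has constant rank and relative Lipschitz constant $L$ on a ball of radius $R<1/L$ about the starting point, and that the open ball contains a zero. Let $\eta$ bound the first step. We give an explicit function $\omega$, with maximum $\sqrt3/4$, such that $L\eta\le\omega(LR)$ implies convergence to a zero with Kantorovich's own error bounds. No condition number is involved. If the derivative is neither injective nor surjective, the criterion is optimal for every $R$. For such systems, Kantorovich's constant $1/2$ must therefore be replaced by $\sqrt3/4$.

## 1. INTRODUCTION

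Let $\mathcal X$ and $\mathcal Y$ be Euclidean spaces of dimensions $i$ and $j$, and let $F$ be a continuously differentiable map from an open subset of $\mathcal X$ to $\mathcal Y$. We study the equation

$$F(x)=0\tag{1.1}$$

when $F'(x)$ has constant rank $r$. The main case is the singular one, $r<\min\{i,j\}$, where the equations are redundant and the solutions are not isolated. Following Ben-Israel [2], Newton's method is

$$x_{n+1}=x_n-F'(x_n)^+F(x_n)\qquad(n\ge0),\tag{1.2}$$

where $A^+$ is the Moore–Penrose inverse of $A$. Its fixed points form the set $\mathcal S=\{x:F'(x)^+F(x)=0\}$, which may contain points that do not solve (1.1).

For invertible derivatives, Kantorovich's theorem [7] gives convergence under the condition $h=L\eta\le1/2$, with optimal error bounds and a uniqueness ball. The convergence statement extends to surjective derivatives; see [4].

Less is known for singular systems. Dedieu and Kim [3], Xu and Li [14], and Argyros and Hilout [1] proved convergence to a point of $\mathcal S$ under criteria that deteriorate with the condition number of $F'(x_0)$. Häußler [5] and his successors [4], [6], [8] assume an additional inequality for the residual at all pairs of points. Quadratic convergence from a small neighborhood of a zero is known [3], [13], [15]. Outer inverses give a Kantorovich theorem for a different iteration and a projected equation [9].

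We are motivated by two issues raised in [1]: the accuracy of the error bounds, and the difference between $\mathcal S$ and the solution set of (1.1). If $r<j$, Kantorovich's data cannot guarantee a zero, since adding a constant vector to a linear $F$ can remove all zeros without changing those data. The question is therefore whether Newton's method finds a zero when the ball contains one. Put

$$\omega(t)=\begin{cases}t-\dfrac{t^2}{2},&0<t\le\dfrac12,\\[2mm]\dfrac t2\sqrt{3(1-t^2)},&\dfrac12\le t<1.\end{cases}\tag{1.3}$$

Assume the rank and Lipschitz conditions of Definition 2.1 on a ball of radius $R<1/L$, and assume that the open ball contains a zero. We prove the following.

(a) If $h\le\omega(LR)$, then (1.2) converges to a zero, and Kantorovich's bounds on $\|x_n-x^*\|$ hold unchanged.

(b) If $h<\omega(LR)$, the zeros in the open ball form one connected manifold.

(c) For $r<\min\{i,j\}$, the function $\omega$ cannot be increased at any point. If $LR>1/2$ and $h>\omega(LR)$, Newton's method can converge to a point of $\mathcal S$ that is not a zero.

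The maximum of $\omega$ is $\sqrt3/4=0.4330\ldots$, attained at $t=1/\sqrt2$. The obstruction in (c) needs both a kernel and a cokernel. The projected system acquires a second sheet of solutions, and the redundant equations may hold on one sheet but not on the other.

The proofs use three known ideas, credited where they occur: Polyak's convexity principle [10], the two-point inequality for Lipschitz gradients [11], [12], and the flow argument behind Ehresmann's fibration theorem. The main new tools are the step inequality of Lemma 2.4, the invariant (3.5), and the bound of Lemma 2.6.

Section 2 contains the lemmas. The convergence theorem and its optimality are proved in Section 3, and Section 4 gives special cases and applications.

## 2. PRELIMINARY RESULTS

Vector norms are Euclidean, and matrix norms are operator norms. The open and closed balls are $U(x,\rho)$ and $\overline U(x,\rho)$.

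**Definition 2.1.** Let $L,\eta>0$, $0<R<1/L$ and $B=\overline U(x_0,R)$. We call $F$ *admissible* if it is continuously differentiable near $B$, $r=\operatorname{rank}F'(x_0)\ge1$, and, for all $x,y\in B$,

$$\operatorname{rank}F'(x)\le r,\tag{2.1}$$

$$\|F'(x_0)^+\|\,\|F'(x)-F'(y)\|\le L\|x-y\|,\tag{2.2}$$

$$\|F'(x_0)^+F(x_0)\|\le\eta.\tag{2.3}$$

Set $h=L\eta$. For $h<1/2$, Kantorovich's radius and majorizing sequence are

$$t^*=\frac{1-\sqrt{1-2h}}{L},\qquad t_0=0,\qquad t^*-t_{n+1}=\frac{L(t^*-t_n)^2}{2(1-Lt_n)}.\tag{2.4}$$

Replacing $F$ by $x\mapsto L\|F'(x_0)^+\|F(x_0+x/L)$ only translates and rescales the iterates. In this section, and in the proofs of Section 3, we therefore take $F$ admissible with

$$x_0=0,\qquad L=1,\qquad\|F'(0)^+\|=1.$$

Let $\sigma(x)$ be the $r$-th singular value of $F'(x)$. Let $V_x=(\operatorname{Ker}F'(x))^\perp$, and let $\Pi_x$ be the orthogonal projection onto $\operatorname{Im}F'(x)$. We write

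$$s(x)=\|F'(x)^+F(x)\|,\qquad q(x)=\|(I-\Pi_x)F(x)\|,\qquad G=\Pi_0F,$$

and regard $G$ as a map into $\operatorname{Im}F'(0)$.

**Lemma 2.2.** *For $x,y\in B$ the following hold.*

(a) *$\sigma(y)\ge\sigma(x)-\|y-x\|$. In particular, $\sigma(y)\ge1-\|y\|$ and $\operatorname{rank}F'(y)=r$.*

(b) *If $\|y-x\|<\sigma(x)$, then $F'(y)$ maps $V_x$ bijectively onto $\operatorname{Im}F'(y)$. Moreover, $\Pi_xF'(y)$ has rank $r$ and the same kernel as $F'(y)$.*

(c) *$\|F(y)-F(x)-F'(x)(y-x)\|\le\frac12\|y-x\|^2$. If $F(y)=0$, then $q(x)\le\frac12\|y-x\|^2$.*

*Proof.* For $v\in V_x$ we have $\|\Pi_xF'(y)v\|\ge(\sigma(x)-\|y-x\|)\|v\|$. Together with (2.1), this gives (a) and (b). The first part of (c) is Taylor's formula, and the second follows by applying $I-\Pi_x$. $\square$

The path in the next lemma comes from Polyak's proof that small balls have convex images [10].

**Lemma 2.3.** *Let $\overline U(x,\rho)\subseteq B$ and $0<2\rho\le\sigma(x)$. Any $y,z\in\overline U(x,\rho)$ are joined in this ball by a Lipschitz path along which $\Pi_xF$ is an affine function of the parameter. Moreover,*

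$$\|(I-\Pi_x)(F(y)-F(z))\|\le\frac1{\sqrt3}\|\Pi_x(F(y)-F(z))\|.\tag{2.5}$$

*Proof.* Put $A=F'(x)$ and $H=\Pi_xF$. For $w,w'\in\overline U(x,\rho)$,

$$\|A^+(H(w)-H(w'))-A^+A(w-w')\|\le\tfrac12\|w-w'\|.\tag{2.6}$$

For $\theta\in[0,1]$, let

$$y_\theta=(1-\theta)y+\theta z,\qquad g_\theta=(1-\theta)H(y)+\theta H(z),\qquad\delta=\theta(1-\theta)\|y-z\|^2.$$

Then $\|H(y_\theta)-g_\theta\|\le\delta/2$. Also $\|y_\theta-x\|^2\le\rho^2-\delta$, so $\|y_\theta-x\|\le\rho-\delta/(2\rho)$.

By (2.6), the map $v\mapsto v-A^+(H(y_\theta+v)-g_\theta)$ is a $\frac12$-contraction on $\{v\in V_x:\|v\|\le\delta/(2\rho)\}$. Its value at $0$ has norm at most $\delta/(4\rho)$, so it maps this set into itself. Its fixed point $v_\theta$ gives a point $w_\theta=y_\theta+v_\theta\in\overline U(x,\rho)$ with $H(w_\theta)=g_\theta$, $w_0=y$ and $w_1=z$. Applying (2.6) to $w_\theta$ and $w_{\theta'}$ shows that this path is Lipschitz.

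For $w\in\overline U(x,\rho)$ and $v\in V_x$ we have $\|F'(w)v-Av\|\le\frac12\|Av\|$. By Lemma 2.2(b), every vector of $\operatorname{Im}F'(w)$ therefore makes an angle of at most $\pi/6$ with $\operatorname{Im}A$. Hence, for almost all $\theta$,

$$\Big\|\frac d{d\theta}(I-\Pi_x)F(w_\theta)\Big\|\le\frac1{\sqrt3}\|H(z)-H(y)\|.$$

Integration gives (2.5). $\square$

For $q=0$, the next inequality reduces to Kantorovich's recursion. It shows that $q$ enters only quadratically.

**Lemma 2.4.** *Let $x$ and $x'=x-F'(x)^+F(x)$ lie in $B$, and let $s(x)\le\tau<\sigma\le\sigma(x)$. With $q=q(x)$ and $q'=q(x')$,*

$$(\sigma-\tau)^2s(x')^2+(q-q')^2\le\frac{\tau^4}4+\frac\tau\sigma\,q^2.\tag{2.7}$$

*Proof.* Put $\kappa=\tau/\sigma$ and

$$u=(I-\Pi_x)F(x),\qquad w=(I-\Pi_{x'})F(x'),\qquad p=\Pi_{x'}F(x').$$

Since $F(x)+F'(x)(x'-x)=u$, we have $\|p+w-u\|\le\tau^2/2$. Since $p\perp w$, it follows that

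$$\frac{\tau^4}4\ge\|p-u\|^2+q'^2-2qq'.\tag{2.8}$$

By Lemma 2.2(b), $p=F'(x')v$ for some $v\in V_x$. The minimal norm property of the Moore–Penrose inverse gives $s(x')\le\|v\|$. Let $d=F'(x)v$ and $t=\|d\|$. Then $t\ge\sigma\|v\|\ge\sigma s(x')$, $\|p-d\|\le\kappa t$, and $d\perp u$. Hence

$$\|p-u\|\ge\sqrt{t^2+q^2}-\kappa t\ge0.$$

Squaring, and using $2t\sqrt{t^2+q^2}\le2t^2+q^2$, we get

$$\|p-u\|^2\ge(1-\kappa)^2t^2+(1-\kappa)q^2.$$

Substitution in (2.8) proves (2.7). $\square$

**Lemma 2.5.** *If $h<1/2$ and $t^*\le R$, then $G$ has exactly one zero $z_0$ in $V_0\cap B$. It satisfies $\|z_0-x_1\|\le t^{*2}/2$ and $\|z_0\|\le t^*$.*

*Proof.* The zeros are the fixed points of $y\mapsto y-F'(0)^+F(y)$, which is Lipschitz on $V_0\cap B$ with constant $R<1$. Since $\eta+t^{*2}/2=t^*$, the set $\{y\in V_0:\|y-x_1\|\le t^{*2}/2\}$ lies in $\overline U(0,t^*)$. By Lemma 2.2(c), it is mapped into itself. $\square$

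The last lemma concerns points at which the zero set of $G$ is tangent to a sphere about $0$. It is the source of the function $\omega$.

**Lemma 2.6.** *Let $x\in B$, $t=\|x\|>0$, $G(x)=0$ and $x\in\operatorname{Im}G'(x)^T$. Then either $x$ is the unique zero of $G$ of least norm in $B$, or*

$$\|F'(0)^+F(0)\|\ge\frac t2\sqrt{3(1-t^2)}.\tag{2.9}$$

*Proof.* There is a unit vector $e\in\operatorname{Im}F'(0)$ such that $g=\langle e,G\rangle$ satisfies $\nabla g(x)=ax/t$ with $a>0$. The gradient of $g$ is $1$-Lipschitz on $B$.

Suppose first that $a>t$, and let $y\ne x$ be a zero of $G$ in $B$. Then

$$0=g(y)\le\frac at\langle x,y-x\rangle+\frac12\|y-x\|^2.$$

Consequently $\|y\|^2-\|x\|^2\ge(1-t/a)\|y-x\|^2>0$.

Now suppose that $a\le t$. Put

$$\nu=\nabla g(0),\qquad N=\|\nu\|\ge1,\qquad c=\langle\nu,x\rangle/t,\qquad D=\nu-\nabla g(x).$$

Since $\|D\|^2=N^2-2ac+a^2\le t^2$, we have

$$c\ge\frac{N^2+a^2-t^2}{2a}.$$

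The point $(x+D)/2$ lies in $B$. Bound $g$ there from below by Taylor's formula at $0$, and from above by Taylor's formula at $x$. This gives the two-point inequality of [11], [12], which is the first line below:

$$\begin{aligned}-g(0)&\ge\tfrac12\langle\nu+\nabla g(x),x\rangle-\tfrac14\big(t^2-\|D\|^2\big)\\&=\frac{(t-a)c}2+\frac{ta}2+\frac{N^2+a^2-t^2}4\\&\ge\frac t4\Big(\frac{N^2-t^2}a+3a\Big)\ge\frac t2\sqrt{3(N^2-t^2)}\ge N\,\frac t2\sqrt{3(1-t^2)}.\end{aligned}$$

Since $g(0)=\langle\nu,F'(0)^+F(0)\rangle$, we obtain (2.9). $\square$

## 3. SEMILOCAL CONVERGENCE OF NEWTON'S METHOD

We first note the identity

$$\Big(t-\frac{t^2}2\Big)^2-\frac34t^2(1-t^2)=\frac{t^2(2t-1)^2}4.\tag{3.1}$$

It shows that $h\le\omega(LR)$ implies $t^*\le R$, and that $t^*<R$ if moreover $LR>1/2$ or $h<\omega(LR)$.

**Theorem 3.1.** *Let $F$ be admissible and have a zero in $U(x_0,R)$. Assume*

$$L\eta\le\omega(LR).\tag{3.2}$$

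*Then the sequence (1.2) remains in $\overline U(x_0,t^*)$ and converges to a point $x^*$ with $F(x^*)=0$. For all $n\ge0$,*

$$\|x_n-x^*\|\le\sum_{k\ge n}\|x_{k+1}-x_k\|\le t^*-t_n,\tag{3.3}$$

$$\|F'(x_0)^+\|\,\|F(x_{n+1})\|\le L(t^*-t_n)^2.\tag{3.4}$$

*If (3.2) is strict, the zeros of $F$ in $U(x_0,R)$ form a connected $C^1$ manifold of dimension $i-r$.*

The proof has two parts. We first treat the case where a zero lies on the slice $x_0+V_{x_0}$. We then show that, under (3.2), any zero in the open ball forces one on the slice.

**Proposition 3.2.** *Let $F$ be admissible, with $h\le4/9$ and $t^*\le R$. If $F$ has a zero in $(x_0+V_{x_0})\cap B$, then (1.2) remains in $\overline U(x_0,t^*)$, converges to a zero, and satisfies (3.3) and (3.4).*

*Proof.* Write $s_n=s(x_n)$ and $q_n=q(x_n)$. We construct radii $\rho_n$, starting from $\rho_0=t^*$, and put

$$\sigma_n=1-t^*+\rho_n,\qquad f_n=\sigma_n\rho_n-\rho_n^2/2.$$

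We prove three statements by induction:

(i) $0<\rho_n\le t^*-t_n$ and $\|x_n\|\le t^*-\rho_n$;

(ii) $F$ has a zero in $\overline U(x_n,\rho_n)$;

(iii) the step satisfies

$$\sigma_n^2s_n^2\le f_n^2+q_n^2.\tag{3.5}$$

For $n=0$ we have $\sigma_0=1$ and $f_0=\eta$, and the assumed zero is the point $z_0$ of Lemma 2.5. Thus (i)–(iii) hold.

Assume them for some $n$. We drop the index $n$, and use primes for scalars and iterates with index $n+1$. By Lemma 2.2, $\sigma(x)\ge\sigma$ and $q\le\rho^2/2$. Define

$$\tau=\max\{s,f/\sigma\},\qquad\xi=\sigma\tau-f\ge0,\qquad\kappa=\tau/\sigma,\qquad\rho'=\rho-\tau.$$

Direct calculation gives

$$\sigma'=\sigma-\tau,\qquad\sigma\rho'=\frac{\rho^2}2-\xi,\qquad f'=\frac{\tau^2}2-\xi.\tag{3.6}$$

*Step 1: bounds on $\xi$.* We claim that

$$\kappa<\tfrac12,\qquad\tau^2\xi\le\big(\tfrac12-\kappa\big)q^2,\qquad\rho^2\xi\le q^2/4.\tag{3.7}$$

For $n=0$ this is clear, since $\xi=0$ and $\kappa=h$. In that case (3.6) also gives

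$$\frac{\rho_1}{\sigma_1}=\frac{t^{*2}}{2(1-h)}\le\frac25,$$

because $h\le4/9$ and $t^*\le2/3$.

The radii decrease, so $\rho\le2\sigma/5$ for every $n\ge1$. Therefore

$$2\rho^2\le f\le\tfrac8{25}\sigma^2,\qquad q\le f/4.$$

By (3.5), $\sigma^2\tau^2\le f^2+q^2$. This yields

$$\sigma\tau\le\tfrac{33}{32}f,\qquad\kappa\le\tfrac{33}{100},\qquad\xi\le\frac{q^2}{\sigma\tau+f}\le\frac{q^2}{2f}.$$

The first and third claims follow. For the second, note that

$$\tau^2\xi\le\kappa\,\frac{\sigma\tau}{\sigma\tau+f}\,q^2\le\frac{33}{65}\,\kappa q^2,\qquad\frac{33}{100}\Big(1+\frac{33}{65}\Big)<\frac12.$$

*Step 2: statement (i).* By (3.7), $\xi\le\rho^2/16$. Hence

$$\tfrac78q\le\tfrac7{16}\rho^2\le\sigma\rho'\le\tfrac12\rho^2.\tag{3.8}$$

In particular, $\rho'>0$. The function $\rho\mapsto\rho^2/(2(1-t^*+\rho))$ is increasing, so (2.4) gives $\rho'\le t^*-t_{n+1}$. Also $\|x'\|\le\|x\|+\tau\le t^*-\rho'$.

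*Step 3: statement (iii).* We have $(q-q')^2\ge q^2/2-q'^2$. Lemma 2.4, (3.7) and (3.6) therefore give

$$\sigma'^2s'^2-q'^2\le\frac{\tau^4}4-\Big(\frac12-\kappa\Big)q^2\le\frac{\tau^4}4-\tau^2\xi\le f'^2.$$

*Step 4: statement (ii).* For $n=0$ this follows from Lemma 2.5. Let $n\ge1$, $A=F'(x)$ and $\Pi=\Pi_x$. Since $\rho\le2\sigma/5$ and $\overline U(x,\rho)$ contains a zero, Lemma 2.3 gives

$$\|(I-\Pi)F(y)\|\le\frac1{\sqrt3}\|\Pi F(y)\|\qquad(y\in\overline U(x,\rho)).\tag{3.9}$$

It is therefore enough to find a zero of $A^+F$ in

$$\mathcal K=\{y\in x'+V_x:\|y-x'\|\le\rho'\}\subseteq\overline U(x,\rho).$$

Suppose there is none. By Brouwer's theorem, the map

$$y\mapsto x'-\rho'\,\frac{A^+F(y)}{\|A^+F(y)\|}$$

has a fixed point $y\in\mathcal K$. Then $\|y-x'\|=\rho'$, and $\Pi F(y)$ is a negative multiple of $A(y-x')$. Put $\gamma=\|\Pi F(y)\|>0$. The Taylor remainder

$$E=F(y)-F(x)-A(y-x)=F(y)-(I-\Pi)F(x)-A(y-x')$$

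satisfies $\|\Pi E\|\ge\sigma\rho'+\gamma$. By (3.9), it also satisfies $\|(I-\Pi)E\|^2\ge q^2-2q\gamma/\sqrt3$. Using (3.8), (3.6) and (3.7), we find

$$\|E\|^2>(\sigma\rho')^2+q^2\ge\frac{\rho^4}4-\rho^2\xi+q^2\ge\frac{\rho^4}4.$$

This contradicts Lemma 2.2(c), and the induction is complete.

We now have $s_n\le\rho_n-\rho_{n+1}$ and $\rho_n\le t^*-t_n\to0$. This proves convergence and (3.3), and the limit is a zero by (ii). Finally,

$$\|F(x_{n+1})\|\le q_n+s_n^2/2\le\rho_n^2,$$

which gives (3.4). $\square$

**Proposition 3.3.** *Let $F$ be admissible and satisfy (3.2). Then $F$ is constant on*

$$Z=\{x\in U(x_0,R):\Pi_{x_0}F(x)=0\}.$$

*If (3.2) is strict, then $Z$ is connected.*

*Proof.* For $R\le1/2$, both statements follow from Lemma 2.3 applied to balls centered at $0$. Let $R>1/2$ and $U=U(0,R)$, and assume first that $h<\omega(R)$.

By Lemma 2.2(b), $G$ is a submersion on $B$ and $\operatorname{Ker}G'=\operatorname{Ker}F'$. For $0\le\lambda\le1$, put

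$$Z_\lambda=\{x\in B:G(x)=(1-\lambda)G(0)\}.$$

Each $Z_\lambda\cap U$ is a $C^1$ manifold on which $F$ is locally constant. The map $F-(1-\lambda)F(0)$ is admissible, and its first step has length at most $\lambda h$. So Lemmas 2.5 and 2.6 apply to $Z_\lambda$.

*The manifold $Z_0\cap U$ is connected.* A component not containing $0$ would have a point $x$ of least norm. By the Lagrange multiplier rule, $x\in\operatorname{Im}G'(x)^T$. Both alternatives of Lemma 2.6 are impossible here, since $0\in Z_0$ and the first step vanishes for $\lambda=0$.

*No $Z_\lambda$ is tangent to the boundary sphere.* Suppose that $x\in Z_\lambda$, $\|x\|=R$ and $x\in\operatorname{Im}G'(x)^T$. The first alternative of Lemma 2.6 fails because $Z_\lambda$ contains a point of norm at most $t^*<R$. The second fails because $h<\omega(R)$.

We now use the flow argument of Ehresmann's theorem. Let $W=\bigcup_\lambda Z_\lambda$, which is compact, and put

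$$k(x)=(I-G'(x)^+G'(x))x,\qquad u(x)=-G'(x)^+G(0).$$

We have just shown that $k\ne0$ on $W\cap\partial B$. Hence there are $\delta>0$ and $R'<R$ such that $\|k(x)\|^2\ge\delta$ whenever $x\in W$ and $\|x\|\ge R'$. The vector field

$$v(x)=u(x)-\frac{\langle u(x),x\rangle}{\max\{\|k(x)\|^2,\delta\}}\,k(x)$$

is Lipschitz on $B$ and satisfies $G'(x)v(x)=-G(0)$. Also $\langle v(x),x\rangle=0$ for $x\in W$ with $\|x\|\ge R'$.

Along its integral curves, $\lambda$ increases at unit speed. A curve starting in $W\cap U$ cannot reach $\partial B$, in either time direction, while $0\le\lambda\le1$. The time-one flow is therefore a homeomorphism of $Z_0\cap U$ onto $Z_1\cap U=Z$. Thus $Z$ is connected and $F$ is constant on it.

Now let $h=\omega(R)$. The strict case shows that $F$ is constant on $Z_\lambda\cap U$ for $0<\lambda<1$. Since $G$ is an open map, each point of $Z$ is a limit of points of $Z_\lambda\cap U$ as $\lambda\to1$. By continuity, $F$ is constant on $Z$. $\square$

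*Proof of Theorem 3.1.* We claim that $F(z_0)=0$, where $z_0$ is given by Lemma 2.5. If $R\le1/2$, this follows from (2.5), applied to $z_0$ and the given zero. If $R>1/2$, then $z_0\in Z$, and the claim follows from Proposition 3.3.

Since $h\le\sqrt3/4<4/9$, Proposition 3.2 applies. By Proposition 3.3, the zero set of $F$ in $U(0,R)$ is $Z$, which proves the last statement. $\square$

We next show that (3.2) cannot be weakened.

**Theorem 3.4.** *Let $1\le r<\min\{i,j\}$, $0<LR<1$ and $L\eta>\omega(LR)$. There is an admissible $F$ of rank $r$, with a zero in $U(x_0,R)$, for which the following holds.*

(a) *If $LR>1/2$, then $F$ is $C^\infty$, and the sequence (1.2) remains in $U(x_0,R)$ and converges to a point $x^*\in\mathcal S$ with $F(x^*)\ne0$.*

(b) *If $LR\le1/2$, then the sequence (1.2) leaves $B$.*

*Proof.* It suffices to take $r=1$ and $i=j=2$. For the general case, append $r-1$ new unknowns as new components of $F$, and then add unused unknowns and zero components. We write $(X,Y)$ for the coordinates in $\mathbb R^2$.

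(a) *Step 1: an extremal function for Lemma 2.6.* By (3.1), we can choose $\rho\in(1/2,R)$ so close to $R$ that

$$\frac R\rho\,\omega(\rho)<\eta_1:=\min\Big\{\eta,\ R-\frac{R^2}2,\ \frac49\Big\}.$$

Let $a=\sqrt{(1-\rho^2)/3}<\rho$ and $m=\sqrt{1-a^2/\rho^2}>0$. Define

$$g_0(X,Y)=a(X-\rho)+\frac a{2\rho}\big(Y^2-(X-\rho)^2\big)+m(X-\rho)Y.$$

Its Hessian has eigenvalues $\pm1$. Moreover, $g_0(0)=-\omega(\rho)$, and $\nabla g_0(0)=(2a,-m\rho)$ is a unit vector. On the circle of radius $\rho$,

$$\begin{aligned}g_0(\rho\cos\theta,\rho\sin\theta)&=-\rho(1-\cos\theta)\big(a(1-\cos\theta)+m\rho\sin\theta\big)\\&=-\tfrac12m\rho^2\theta^3+O(\theta^4).\end{aligned}$$

Also $\partial_Xg_0(X,0)\ge a$ for $0\le X\le\rho$.

*Step 2: splitting the zero set.* Let $g_\varepsilon=g_0+\varepsilon Y$. Fix a small $\theta_0>0$, and then take $\varepsilon>0$ sufficiently small. The function $g_\varepsilon$ increases strictly along each radius of $\overline U(0,\rho)$ with angle $|\theta|\le\theta_0$. At the outer ends of the radii with angles

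$$-\theta_0,\quad-\varepsilon,\quad\varepsilon,\quad\theta_0,$$

its signs are $+,-,+,-$.

Thus $g_\varepsilon<0$ on both radii bounding the sector $-\varepsilon\le\theta\le\theta_0$. It has zeros in the open disc both inside and outside this sector. Put

$$g(x)=\frac{R\,g_\varepsilon(\rho x/R)}{\rho\,\|\nabla g_\varepsilon(0)\|}.$$

For small $\varepsilon$, we have $\|\nabla g(0)\|=1$ and $0<|g(0)|<\eta_1$, and $\nabla g$ has Lipschitz constant less than $1$. The zero set of $g$ in $B$ is the union of two disjoint compact sets $K_1$ and $K_2$, each meeting $U(0,R)$.

By Lemma 2.5 and Proposition 3.2, Newton's method for $F_0=(g,0)$ stays in a smaller closed ball and converges to a zero $\bar x$. Label the two sets so that $\bar x\in K_1$.

*Step 3: the redundant equation.* Take disjoint open sets $O_1\supset K_1$ and $O_2\supset K_2$. By compactness, there are $0<c<|g(0)|$ and an open disc $\mathcal D\supset B$ such that

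$$\{x\in\mathcal D:|g(x)|\le c\}\subset O_1\cup O_2.$$

Choose a smooth function $\chi$, supported in $(-c,c)$ and equal to $1$ near $0$. Let $\psi=\chi\circ g$ on $\mathcal D\cap O_1$, and let $\psi=0$ elsewhere in $\mathcal D$. Then $\psi$ is smooth and vanishes near $0$, and $\nabla\psi$ is everywhere parallel to $\nabla g$.

For small $\delta>0$, the map $F_\delta=(g,\delta\psi)$ is therefore admissible and has rank one. It vanishes on $K_2$.

On a small closed ball $N$ about $\bar x$ we have $F_\delta=(g,\delta)$, so the Newton maps of $F_\delta$ and $F_0$ coincide on $N$. Apply Lemma 2.5 and Proposition 3.2 to $F_0$ at starting points near $\bar x$. This gives an open neighborhood $N'$ of $\bar x$ whose Newton orbits stay in $N$ and converge to zeros of $g$.

Some iterate of $0$ for $F_0$ lies in $N'$. By continuity, the same holds for $F_\delta$ when $\delta$ is small, with all earlier iterates in $U(0,R)$. The limit $x^*$ then satisfies $F_\delta(x^*)=(0,\delta)$ and belongs to $\mathcal S$.

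(b) We may decrease $\eta$ so that $R-R^2/2<\eta<1/2$. For $\alpha\in[R-R^2/2,\eta]$, let $X_n(\alpha)$ be the Newton iterates from $0$ of

$$\varphi_\alpha(X)=X-X^2/2-\alpha.$$

They depend continuously on $\alpha$ and increase strictly to $1-\sqrt{1-2\alpha}$.

Choose $n$ with $X_{n+1}(\eta)>R$. Since $X_{n+1}(R-R^2/2)<R$, there is a largest $\alpha_0<\eta$ with $X_{n+1}(\alpha_0)=R$. Put

$$\widetilde\varphi_\alpha(X)=\varphi_\alpha(X)+\max\{X-X_n(\alpha),0\}^2.$$

This function has a $1$-Lipschitz derivative, and its Newton iterates agree with those of $\varphi_\alpha$ up to index $n+1$. Moreover,

$$\widetilde\varphi_{\alpha_0}(R)=\tfrac12(R-X_n(\alpha_0))^2>0.$$

For $\alpha$ slightly larger than $\alpha_0$, it therefore has a zero in $(0,R)$, while $X_{n+1}(\alpha)>R$. Take $F(X,Y)=(\widetilde\varphi_\alpha(X),0)$. $\square$

**Remark 3.5.** (i) The bound (3.3) is attained for every $n$ by $F(X,Y)=(X-LX^2/2-\eta,\,0)$ with $x_0=0$.

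(ii) Optimality refers to the class of Definition 2.1, in which the hypotheses are imposed on the ball known to contain a zero. The example in Theorem 3.4(a) is not analytic, and its two sheets may join outside that ball. We do not claim that $\omega$ is optimal for analytic maps, or when the hypotheses hold on a larger domain.

## 4. SPECIAL CASES AND APPLICATIONS

We first compare the three possible ranks.

**Case $r=j$.** A zero exists automatically, and the optimal criterion is Kantorovich's $h\le1/2$ [4], [7].

**Case $r=i<j$.** The slice is the whole space. If $B$ contains a zero, Proposition 3.2 applies whenever $h\le4/9$ and $t^*\le R$. We do not determine the optimal constant in this case.

**Case $r<\min\{i,j\}$.** By Theorems 3.1 and 3.4, convergence to a zero is guaranteed for some radius $R<1/L$ exactly when $h\le\sqrt3/4$. This is strictly more restrictive than in the other two cases. The largest radius allowed by (3.2) is

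$$R^{**}=\frac1L\left(\frac{1+\sqrt{1-16h^2/3}}2\right)^{1/2}.$$

It plays the role of Kantorovich's uniqueness radius, with a single sheet of solutions in place of a single point.

We next compare with [1], which permits a nonzero residual and nonconstant Lipschitz functions, and concludes only that $x^*\in\mathcal S$. Put

$$\beta=\|F'(x_0)^+\|\|F(x_0)\|,\qquad K=\|F'(x_0)^+\|\|F'(x_0)\|\ge1.$$

For constant $L$, and whatever the center-Lipschitz constant, the hypothesis of [1, Theorem 3.3] implies

$$\frac{1+\sqrt5}2\,L\beta\,\big(1+(b+1)K\big)\le1-\frac1b$$

for some $b>1$. This forces $L\beta<0.083$ and $L\beta<0.107/K$. For systems with a zero in the ball, (3.2) allows $L\eta$ up to $0.433$ for every $K$, and one may always take $\eta\le\beta$.

**Application 4.1 (A test for solvability).** Let $F$ be admissible with $h<\omega(LR)$, and assume nothing about zeros. Then $F$ has a zero in $U(x_0,R)$ if and only if, for every $n$, the iterate $x_{n+1}$ lies in $\overline U(x_0,t^*)$ and satisfies (3.4).

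Necessity is Theorem 3.1. Sufficiency follows from compactness, since $t^*<R$ and the right side of (3.4) tends to zero.

An unsolvable system is therefore recognized after finitely many steps. For fixed $h$, the sequence $t^*-t_n$ decreases doubly exponentially. The number of steps is thus $O(\log\log(1/\mu))$ as $\mu\to0$, where $\mu=L\|F'(x_0)^+\|\min_B\|F\|$.

**Example 4.2.** Consider the test problem of [1], [14], now in the Euclidean norm:

$$F(\theta_1,\theta_2)=(d,\ d^2/2)^T,\qquad d=\theta_1-\theta_2.$$

With $d$ evaluated at the starting point,

$$L=\sqrt{\frac2{1+d^2}},\qquad h=\frac{|d|(1+d^2/2)}{(1+d^2)^{3/2}},\qquad L\beta=\frac{|d|\sqrt{1+d^2/4}}{1+d^2}.$$

The nearest zero is at distance $|d|/\sqrt2$. Theorem 3.1 with $R=1/(\sqrt2L)$ applies for $0<|d|\le0.56$, where $h<0.431$. The criterion of [1] can hold only if $|d|<0.085$.

**Example 4.3.** Let $M$ be a symmetric $m\times m$ matrix. Consider $F(X)=XX^T-M$ for $X\in\mathbb R^{m\times k}$, where $2\le k<m$ and both spaces carry the Frobenius norm. The rank of $F'$ is at most $mk-k(k-1)/2$, with equality when $X$ has full column rank.

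Let $\varsigma>0$ be the least singular value of $X_0$. The singular value decomposition of $X_0$ gives $\|F'(X_0)^+\|=1/(\sqrt2\,\varsigma)$. Since $F'$ is $2$-Lipschitz, we may take $L=\sqrt2/\varsigma$.

Suppose that $M=XX^T$ for some $X$ with $\|X-X_0\|<\varsigma/2$, and that the first Newton step has length at most $\sqrt6\,\varsigma/8$. By Theorem 3.1, Newton's method converges to an exact factorization of $M$, with the bounds (3.3). Neither condition involves the largest singular value of $X_0$.

## CONCLUSION

For constant rank systems with a Lipschitz derivative and a zero in a given ball of radius $R<1/L$, the condition $L\eta\le\omega(LR)$ guarantees convergence of Newton's method to a zero with Kantorovich's error bounds. When the derivative has both a kernel and a cokernel, this condition is also necessary for such a guarantee, and the best constant is $\sqrt3/4$. Nonzero residuals and nonconstant Lipschitz functions are not covered by these results.
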